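# Beating the Square Root at the Optimal Competitive Ratio for Online Learning with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On adversarial inputs, a decision maker with budget $\rho T$ for each of $m$ resources can secure a $\rho$ fraction of the reward of the best fixed distribution over actions, and in general no more. Known algorithms reach this fraction up to an additive term of order $\sqrt T$. We show that the minimax order of this term is $T^{1/(n+1)}$, where $n=\lceil 1/\rho\rceil$. When actions outnumber resources by a factor of $5n$, we also determine the dependence on both numbers up to constants depending only on $\rho$, under full and bandit feedback. The dependence on $m$ is polynomial. The optimal rate is attained by one algorithm that also has regret $\tilde O(\sqrt T)$ on stochastic inputs and tolerates non-stationarity. We give applications to Stackelberg games and first-price auctions.

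## 1 Introduction

In online learning with knapsacks, a decision maker acts for $T$ rounds. Each action earns a reward and consumes $m$ resources, and neither amount is known when the action is chosen. Play ends when a resource runs out. We consider budgets $B=\rho T$ with $\rho\in(0,1)$ fixed, and write $\alpha=1/\rho$.

Celli, Castiglioni and Kroer (2022) gave a primal-dual algorithm that has regret $\tilde O(\sqrt T)$ on i.i.d. inputs and, on adversarial inputs, satisfies
$$\mathrm{OPT}^{\mathrm{FD}}-\alpha\,\mathrm{REW}\le\tilde O(\sqrt T).$$
Here $\mathrm{OPT}^{\mathrm{FD}}$ is the reward of the best fixed distribution and $\mathrm{REW}$ is the reward of the algorithm. We call the left side the *$\alpha$-regret*. The factor $\alpha$ is optimal (Fikioris and Tardos, 2023). The right side looks like the usual cost of learning, and to our knowledge its optimality has not been examined. We ask:

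- *What is the minimax $\alpha$-regret at the optimal ratio $\alpha=1/\rho$?*
- *Can it be attained without giving up the guarantees for stochastic inputs?*

**The minimax rate.** Throughout, let
$$n=\lceil1/\rho\rceil,\qquad \operatorname{rate}(a)=\min\left\{\sqrt{aT},\ (a^n mT)^{1/(n+1)}\right\}.$$
For $K$ actions, put $A_K=\ln K$ under full feedback and $A_K=K$ under bandit feedback.

**Theorem 1.** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ such that, if $K\ge5nm$ and $T\ge C_\rho A_K$, the minimax expected $\alpha$-regret against an oblivious adversary is $\Theta_\rho(\operatorname{rate}(A_K))$.*

For fixed $K$ and $m$, the order is $T^{1/3}$ when $\rho\in[\frac12,1)$, it is $T^{1/4}$ when $\rho\in[\frac13,\frac12)$, and so on. The square root is correct only at $\rho=1$, where the budget is vacuous. Theorem 1 follows from Lemma 1 and Theorems 2 and 4. The improvement requires a new algorithm: that of Celli et al. has $\alpha$-regret $\tilde\Omega(\sqrt T)$ for every choice of $\tilde O(\sqrt T)$ regret minimizers (Proposition 1).

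**Best-of-many-worlds guarantees.** With the same tuning, our algorithm has regret $\tilde O(\sqrt T)$ on i.i.d. inputs. On non-stationary inputs it loses an additional term linear in their total variation from a reference distribution (Theorem 3). For fixed $\rho$, these bounds match those of Celli et al. up to logarithmic factors.

**Applications.** The algorithm uses its primal learner as a black box and needs no convexity. It therefore gives the faster rate for Stackelberg games with knapsacks, and for first-price auctions with finitely many valuations and bids.

## 2 Related Work

**Bandits with knapsacks.** The stochastic problem is due to Badanidiyuru et al. (2018). For adversarial inputs and general budgets, Immorlica et al. (2022) and Kesselheim and Singla (2020) obtain competitive ratios that grow logarithmically with $T$. The closest work to ours is Celli et al. (2022), whose model, baselines and primal-dual template we adopt.

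**Additive terms.** Constant competitive ratios with square-root additive terms are also standard in online allocation (Balseiro et al., 2023; Chiefari et al., 2026) and under general constraints (Bernasconi et al., 2024). Braverman et al. (2026) get below $\sqrt T$ against a different baseline, a class of well-paced experts, when play is fractional and inputs are seen before acting. Without that look-ahead, their problem requires order $\sqrt T$. Genalti et al. (2026) prove a lower bound on approximate regret for packet scheduling.

**Borrowed techniques.** Our requirement on the primal learner is a tail version of the *low approximate regret* property of Foster et al. (2016). Our bandit learner uses the implicitly normalized forecaster and biased gain estimates of Audibert and Bubeck (2010). Restarts driven by accumulated gain appear in Auer et al. (2002), and reservation prices are classical in online search (El-Yaniv et al., 2001).

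Our lower bound uses three known devices. These are growing rewards that may stop early (Balseiro and Gur, 2019; Immorlica et al., 2022; Fikioris and Tardos, 2023), nested random sets of resources (Azar et al., 1995; Kesselheim and Singla, 2020), and a hidden good arm (Auer et al., 2002).

## 3 Preliminaries

**Basic setup.** In round $t$ the decision maker picks $x_t\in\mathcal X$. The input consists of measurable functions $f_t:\mathcal X\to[0,1]$ and $c_t:\mathcal X\to[0,1]^m$. The reward is $f_t(x_t)$ and the consumption is $z_t=c_t(x_t)$. Bandit feedback reveals these two values, while full feedback reveals both functions. A void action $\varnothing$ earns and consumes nothing.

A *mixture* $\xi$ is a probability measure on $\mathcal X$, and $f(\xi)$ denotes $\mathbb E_{x\sim\xi}f(x)$. The mixture $\xi_\varnothing$ always plays $\varnothing$. We write $B_{i,t}$ for the budget of resource $i$ left before round $t$, and $\mathrm{REW}_s=\sum_{t\le s}f_t(x_t)$.

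Stopping conventions vary slightly between papers. We use only that play may continue while every resource has at least one unit left, and that it ends once some consumption exceeds $B$.

**Baselines.** For a fixed input sequence, $\mathrm{OPT}^{\mathrm{FD}}$ is the supremum over $\xi$ of the expected reward from drawing actions independently from $\xi$ until play ends.

For an input distribution $\mathcal P$ with means $\bar f,\bar c$, let $\mathrm{OPT}^{\mathrm{DP}}$ be the value of the best dynamic policy on i.i.d. inputs from $\mathcal P$. We use the standard bound
$$\mathrm{OPT}^{\mathrm{DP}}\le T\sup\{\bar f(\xi):\bar c(\xi)\le\rho\mathbf 1\}+\alpha.\tag{1}$$
To see it, average the laws of a policy's actions over time, counting rounds after stopping as void. The resulting mixture consumes at most $(B+1)/T$ of each resource. Playing it with probability $B/(B+1)$, and $\varnothing$ otherwise, is feasible.

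**Regret minimization.** A primal learner faces utilities $u_t:\mathcal X\to[0,1]$. They may be chosen adaptively, but $u_t$ is fixed before $x_t$ is drawn.

**Definition 1.** A learner has *approximate-regret constant* $A$ if, for every $\eta\in(0,1)$, it can be initialized so that for every fixed mixture $\xi$ and every $y\ge0$,
$$\Pr\left[\sup_{s\ge0}\sum_{t\le s}\big((1-\eta)u_t(\xi)-u_t(x_t)\big)>\frac{A(1+y)}{\eta}\right]\le e^{-y}.$$

We need this only for utilities $af+\langle p,\mathbf 1-c\rangle$, where $a,p\ge0$ and $(f,c)$ is a possible input. Proofs not given in the main text are in Appendix A.

**Lemma 1.** *With $K$ actions, one can take $A=\ln(eK)$ under full feedback and $A=72K$ under bandit feedback.*

## 4 Meta-Algorithm

A learner as in Definition 1 loses a fraction $\eta$ of the reward, plus $A/\eta$. Spending at pace $\rho+O(\eta)$ cancels the first loss but creates a budget deficit of order $\eta T$. Ignoring the deficit forfeits the last $O(\eta T)$ rounds, and optimizing $\eta$ then gives $\sqrt T$ again.

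We instead add a *reserve price* $r$ to each resource that is in deficit. If this price deters spending, the deficit is repaid at cost $O(r\eta T)$. Suppose it fails to deter spending during a stretch somewhat longer than $B$ rounds. No fixed mixture can consume at full rate for that long, and this puts the algorithm $\Omega(rT)$ ahead of its target. That surplus pays for trying a price of order $r/\eta$.

The horizon has room for $n-1$ such stretches, so the first price can be of order $\eta^{n-1}$. Only this first attempt is not paid for by an earlier surplus. The total loss is of order $A/\eta+m\eta^nT$.

**Parameters.** Enlarging $A$ if necessary, assume $A\ge\ln(em)$. Given $\delta\in(0,1)$, set
$$\ell=2+\ln\frac1\delta,\qquad \eta=\frac{A\ell}{\operatorname{rate}(A\ell)},\qquad \epsilon=\frac14\Big(\frac1{n-1}-\rho\Big),\qquad H=\alpha+2,$$
$$\kappa=\sqrt{\frac{\ln(2\alpha mT)}{T}},\qquad D=2\kappa T,\qquad W=3\eta T+2D+2,\qquad M=\frac{\rho\epsilon T}{2W}.$$
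Note that $\epsilon>0$, because $n-1<\alpha$. The quantity $W$ bounds the deficit, and $M$ is the ratio between successive reserve prices. Our error term is
$$\Phi=HA\ell/\eta+2W\min\{1,mM^{1-n}\}+4.$$

**Lemma 2.** *We have $\Phi=O_\rho(\operatorname{rate}(A\ell))$. There is a constant $C_\rho$ such that $M\ge2$ whenever $T\ge C_\rho A\ell$.*

If $M<2$, then $T=O_\rho(\operatorname{rate}(A\ell))$, and Theorems 2 and 3 hold for any algorithm. We therefore assume $M\ge2$. This gives $\eta\le\epsilon/12$, $\kappa\le\epsilon/16$ and $\epsilon T\ge8$. In particular, $\rho+3\eta\le1$.

**Reserve schedule.** Starting at round 1, lay out $n-1$ *plateaus* of $L=\lceil(\rho+2\epsilon)T\rceil$ rounds, separated by *ramps* of $L'=\lceil\epsilon T\rceil$ rounds. Since $L+L'\le T/(n-1)$, the last plateau ends at a round $T_0\le(1-\epsilon)T$. Define a nondecreasing sequence by
$$r_t=M^{j-n}\ \text{on plateau }j,\qquad r_t=M^{1/L'}r_{t-1}\ \text{on ramps},\qquad r_t=1\ \text{for }t>T_0.$$

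**Epochs.** Epoch $k=0,1,\dots$ runs a fresh primal learner with parameter $\eta^{(k)}=2^{-k}\eta$. Its regret allowance is
$$a_k=HA(\ell+k)/\eta^{(k)}.$$
The epoch ends as soon as the reward $U_k$ collected during it satisfies $\eta^{(k)}U_k\ge a_{k+1}$. For a round $t$ in epoch $k$, put $\eta_t=\eta^{(k)}$ and let $\theta_t=\rho+3\eta_t$ be the target pace. Epochs and ramps are needed only for the stochastic guarantee.

**Algorithm 1.** Start with $S_0=[m]$ and $\lambda_1=\mathbf 1/(mT)$. In each round $t$, stop if some $B_{i,t}<1$. Otherwise proceed as follows.

1. **Reserve prices.** Let $S'_t=\{i\in S_{t-1}:B_{i,t}<\theta_t(T-t+1)+D+1\}$. If $r_t|S'_t|\ge1$, set $S_t=\emptyset$; we call this a *release*. Otherwise set $S_t=S'_t$. Put $\mu_t=r_t\mathbf 1_{S_t}$ and $p_t=\lambda_t+\mu_t$.
2. **Primal decision and update.** If $\|\lambda_t\|_1>\alpha$, play $\varnothing$ without calling the learner; we call this a *pause*. Otherwise play the learner's action $x_t$ and give it the utility $u_t/H$, where
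$$u_t(x)=(1-\eta_t)f_t(x)+\langle p_t,\mathbf 1-c_t(x)\rangle.$$
3. **Dual update.** For each resource $i$, set
$$\lambda_{t+1}[i]=\max\Big\{\frac1{mT},\ \lambda_t[i]\big(1+\kappa(z_t[i]-\theta_t)\big)\Big\}.$$

Since $\|\mu_t\|_1<1$, the utility $u_t/H$ lies in $[0,1]$. Its value at $x_t$ is available under bandit feedback.

Let $\tau$ be the last round played. For $\sigma\le\tau$, put
$$W_\sigma=\frac{3T}{\sigma}\sum_{t\le\sigma}\eta_t+2D+2\le W.$$

**Lemma 3.** *The following hold on every run.*

*(a) $\sum_{t\le s}\langle\lambda_t,z_t-\theta_t\mathbf 1\rangle\ge-1$ for all $s\le\tau$.*

*(b) $\sum_{t\in I}(z_t[i]-\theta_t)\le D$ for every resource $i$ and interval $I\subseteq[\tau]$.*

*(c) If $i\in S_\sigma$, then $\sum_{t\le\sigma}r_t(\theta_t-z_t[i])\le r_\sigma W_\sigma$.*

*(d) $\rho(T-\tau)\le W_\tau$ and $\tau>T_0$. If $\tau<T$, a release occurs by round $\tau$.*

To describe the primal side, fix in advance one comparator mixture for each epoch, and let $\zeta_t$ be the one in force in round $t$. Put $d_t=(1-\eta_t)u_t(\zeta_t)-u_t(x_t)$, with $d_t=0$ in pauses. Let $Z_k$ be the largest sum of $d_t$ over a prefix of epoch $k$.

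**Lemma 4.** *Outside pauses,*
$$(1-\eta_t)f_t(x_t)\ge(1-2\eta_t)f_t(\zeta_t)+\langle p_t,z_t-c_t(\zeta_t)-\eta_t\mathbf 1\rangle-d_t.\tag{2}$$
*Given the history at the start of epoch $k$, the expectation of $Z_k$ is at most $a_k$. With probability at least $1-\delta$, we have $Z_k\le a_k$ for all $k$.*

## 5 Regret Bound for the Adversarial Setting

**Theorem 2.** *Against an oblivious adversary, Algorithm 1 satisfies*
$$\mathrm{OPT}^{\mathrm{FD}}-\alpha\,\mathrm{REW}\le O_\rho(\operatorname{rate}(A\ell)),$$
*both in expectation and with probability at least $1-\delta$. When $M\ge2$, the right side can be taken to be $\alpha\Phi$.*

**Proof.** *Step 1: a deterministic horizon for the baseline.* Fix a mixture $\xi$ whose value is within 1 of $\mathrm{OPT}^{\mathrm{FD}}$. Let $\tau^*\le T$ be the last round with
$$\sum_{t\le\tau^*}c_t(\xi)[i]\le(\rho+\epsilon)T\quad\text{for all }i.\tag{3}$$
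By Hoeffding's inequality, the policy drawing from $\xi$ continues beyond round $\tau^*+1$ with probability at most $e^{-2\epsilon^2T}$. This is at most $1/T$, because $\kappa\le\epsilon$. Hence
$$\mathrm{OPT}^{\mathrm{FD}}\le\sum_{t\le\tau^*}f_t(\xi)+3.\tag{4}$$

*Step 2: faster spending pays for learning.* Take $\zeta_t=\beta_t\xi+(1-\beta_t)\xi_\varnothing$ with $\beta_t=\rho+2\eta_t$. We have $(1-2\eta_t)\beta_t\ge\rho$ and $\beta_t+\eta_t=\theta_t$, so (2) gives
$$f_t(x_t)\ge\rho f_t(\xi)+\langle p_t,z_t-\theta_t\mathbf 1\rangle+\rho\langle\mu_t,\mathbf 1-c_t(\xi)\rangle+\eta_tf_t(x_t)-d_t.$$
This also holds in a pause, where the right side is at most $\rho-\rho\|\lambda_t\|_1<0$.

Let $s=\min\{\tau,\tau^*\}$, and let $k(s)$ be the epoch of round $s$. By the rule for ending epochs,
$$\sum_{t\le s}\big(d_t-\eta_tf_t(x_t)\big)\le\sum_{k\le k(s)}Z_k-\sum_{k<k(s)}a_{k+1}=a_0+Z,\qquad Z:=\sum_{k\le k(s)}(Z_k-a_k).$$
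Summing the per-round inequality and using Lemma 3(a), we obtain
$$\mathrm{REW}\ge\rho\sum_{t\le s}f_t(\xi)+\sum_{i=1}^m\Gamma_i-1-a_0-Z,\tag{5}$$
where
$$\Gamma_i=\sum_{t\le s}\mu_t[i]\big(z_t[i]-\theta_t\big)+\rho\sum_{t\le s}\mu_t[i]\big(1-c_t(\xi)[i]\big).$$

*Step 3: each plateau pays for the next.* We claim that
$$\sum_i\Gamma_i-\rho(\tau^*-s)\ge-2W\min\{1,mr_1\}.\tag{6}$$
Lemma 3(d) gives $\rho(\tau^*-s)\le W$. If $mr_1\ge1$, a release occurs in round 1. Then every $\Gamma_i$ is zero and (6) holds.

Suppose now that $mr_1<1$, so that $S_1=[m]$. Let $\sigma_i$ be the last round $t\le s$ with $i\in S_t$. By Lemma 3(c), the first term of $\Gamma_i$ is at least $-Wr_{\sigma_i}$.

The second term is at least $2W(r_{\sigma_i+1}-r_1)$. If $\sigma_i<L$, this bound is zero and there is nothing to prove. Otherwise let $j$ be the last plateau contained in $[\sigma_i]$. By (3), this plateau alone contributes at least
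$$\rho M^{j-n}\big(L-(\rho+\epsilon)T\big)\ge\rho\epsilon TM^{j-n}=2WM^{j+1-n}\ge2Wr_{\sigma_i+1}.$$
Adding the two terms and summing over resources gives
$$\sum_i\Gamma_i\ge W\sum_ir_{\sigma_i+1}-2Wmr_1.$$

If $s=\tau^*$, this proves (6). If $s<\tau^*$, then $s=\tau<T$, so a release occurs in some round $t\le s$. Every $i\in S'_t$ has $\sigma_i+1=t$. Thus $\sum_ir_{\sigma_i+1}\ge r_t|S'_t|\ge1$, and (6) follows again.

*Step 4: conclusion.* Since $r_1=M^{1-n}$ and $a_0=HA\ell/\eta$, inequalities (4)–(6) give
$$\rho\,\mathrm{OPT}^{\mathrm{FD}}-\mathrm{REW}\le\Phi+Z.$$
By Lemma 4, $Z\le0$ with probability at least $1-\delta$. The event $k\le k(s)$ is determined before the first action of epoch $k$, so the same lemma gives $\mathbb EZ\le0$. ∎

## 6 Regret Bound for the Stochastic and Non-Stationary Settings

We use the non-stationary model of Balseiro et al. (2023) and Celli et al. (2022). The inputs are independent, with laws $\mathcal P_t$ satisfying
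$$\sum_t\|\mathcal P_t-\mathcal P\|_{\mathrm{TV}}\le\mathcal E_{\mathrm{NS}}$$
for a reference law $\mathcal P$. The algorithm knows neither $\mathcal P$ nor $\mathcal E_{\mathrm{NS}}$. The stochastic setting is the case $\mathcal E_{\mathrm{NS}}=0$.

**Theorem 3.** *For $T\ge2$, with probability at least $1-3\delta$, Algorithm 1 satisfies*
$$\mathrm{OPT}^{\mathrm{DP}}-\mathrm{REW}\le O_\rho\Big(\log T\sqrt{AT\log(T/\delta)}+\mathcal E_{\mathrm{NS}}\Big).$$

Two effects keep the cost of the deficit low. The excess pace falls as reward accumulates, so the deficit is small when rounds are valuable. The reserve price rises gradually, so the deficit is repaid before that price greatly exceeds the reward per round.

## 7 Lower Bounds

**Theorem 4.** *There is a constant $C_\rho$ such that, if $K\ge5nm$ and $T\ge C_\rho A_K$, every algorithm has expected $\alpha$-regret $\Omega_\rho(\operatorname{rate}(A_K))$ on some fixed input sequence.*

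The construction has $n$ phases with growing rewards, and it may end after any of them. The first phase hides a good arm, which forces a successful algorithm to overspend. The later phases leave too little slack to recover. With more resources, the baseline can keep more of its earlier rewards, so the rewards need not grow as quickly.

The first phase alone shows that the analysis of Celli et al. is tight for their algorithm. That algorithm gives a primal regret minimizer the utilities $f_t(\xi)-\langle\lambda_t,c_t(\xi)\rangle$ and plays its mixture $\xi_t$. Its dual regret minimizer acts on $\{\lambda\ge0:\|\lambda\|_1\le\alpha\}$ with utilities $\langle\lambda,c_t(\xi_t)-\rho\mathbf 1\rangle$.

**Proposition 1.** *Let $K\ge5n$. Suppose the expected primal and dual regrets in that algorithm sum to at most $\mathcal E$ on every prefix, where $\sqrt{A_KT}\le\mathcal E\le T/(16n)$. Then its worst-case expected $\alpha$-regret is $\Omega_\rho(A_KT/\mathcal E)$.*

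## 8 Applications

In each case below it suffices to identify $A$. Theorems 2 and 3 then hold simultaneously.

### 8.1 Multi-Armed Bandits with Knapsacks

For any $K$ and $m$, Lemma 1 gives $A=O(K+\log m)$. With one resource and $\rho=1/2$, for example, the expected $\alpha$-regret is $O(K^{2/3}T^{1/3})$ and the stochastic regret is $\tilde O(\sqrt{KT})$.

### 8.2 Repeated Stackelberg Games with Knapsacks

A leader with $n_L$ actions either abstains or commits to a mixed strategy $x$, whose consumption is linear in $x$. A follower with $n_F$ actions and one of $k$ known types best responds, breaking ties in the leader's favor. The type and the costs are then revealed.

We use the vertex reduction of Balcan et al. (2015) and Celli et al. (2022). Each $x$ is an average of vertices of the polytope on which its best responses remain optimal for all types. That mixture of vertices has the same consumption as $x$ and at least the same reward against every type. There are at most $(kn_F^2+n_L)^{n_L-1}$ vertices in total.

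Running Hedge on these vertices and $\varnothing$ gives $A=O(n_L\log(2kn_Fn_L)+\log m)$. The $\alpha$-regret is therefore $\tilde O_\rho\big((n_L^nmT)^{1/(n+1)}\big)$.

### 8.3 Budget Pacing in Repeated First-Price Auctions

Suppose there are $n_v$ valuations and $n_b\ge2$ bids, and the highest competing bid is revealed after each auction. An action maps each valuation to abstention or to a bid no larger than that valuation. Hedge on these maps has $A=O(n_v\log n_b)$ and factorizes over valuations. The expected $\alpha$-regret is $O_\rho\big(((n_v\log n_b)^nT)^{1/(n+1)}\big)$.

We do not treat Lipschitz policies over continuous valuations. For these, the same exponent would follow from a learner whose constant $A$ is polylogarithmic in $T$.

## A Omitted Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^y$ with probability at most $e^{-y}$.

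*Full feedback.* Run Hedge, drawing $x_t$ from $q_t(a)\propto\exp(\eta\sum_{s<t}u_s(a))$. Convexity of the exponential bounds the growth of the total weight, and gives
$$\eta\max_a\sum_{t\le s}u_t(a)\le\ln K+(e^\eta-1)\sum_{t\le s}u_t(q_t).$$
Convexity also gives, conditionally on the past and on $u_t$,
$$\mathbb Ee^{-\eta u_t(x_t)}\le\exp\big(-(1-e^{-\eta})u_t(q_t)\big).$$
By Ville's inequality, with probability at least $1-e^{-y}$, for all $s$,
$$(1-e^{-\eta})\sum_{t\le s}u_t(q_t)\le\eta\sum_{t\le s}u_t(x_t)+y.$$
Multiply the first display by $e^{-\eta}\ge1-\eta$ and substitute. The approximate regret against the best action on every prefix is at most $(\ln K+y)/\eta$.

*Bandit feedback.* Put $\gamma=\eta/2$, $\beta=\eta/(4K)$ and $h=36\sqrt K/\eta$. Keep scores $V_a$, initially zero. Let $C>\max_aV_a$ be the number for which the weights $w_a=h^2/(C-V_a)^2$ sum to 1. Draw $x_t$ from $q_a=(1-\gamma)w_a+\gamma/K$, and raise its score by
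$$v_t=-\beta^{-1}\ln(1-b_t),\qquad b_t=\beta u_t(x_t)/q_{x_t}\le\tfrac12.$$

The increment $\Delta V_a$ satisfies $\mathbb Ee^{-\beta\Delta V_a}=1-\beta u_t(a)$. Therefore $\sum_a\xi(a)\exp\big(\beta\sum_{t\le s}u_t(a)-\beta V_a\big)$ is a supermartingale. By the inequalities of Ville and Jensen, with probability at least $1-e^{-y}$, after every round $s$,
$$\sum_{t\le s}u_t(\xi)\le C+4Ky/\eta.\tag{7}$$

To bound $C$, raise the score of the played arm $a$ continuously. Both $C$ and $w_a$ increase. With $\Pi=C+h\sum_j\sqrt{w_j}$, differentiation gives
$$d\Pi=w_a\,dV_a,\qquad \sqrt{w_a}\,dV_a=\frac h2\,d\sum_j\ln w_j+\Big(\sum_j\sqrt{w_j}\Big)dC.$$
Let $w^t,q^t$ be the weight and probability of $x_t$ at the start of round $t$. The initial uniform weights maximize $\sum_j\ln w_j$, so the second identity gives $\sum_tv_t\sqrt{w^t}\le\sqrt K\,C$. Also $\sum_tv_t=\sum_aV_a\le KC$.

From $b_t\le\beta v_t\le b_t+b_t^2$ we get $q^tv_t\le u_t(x_t)+\beta v_t$ and $q^tv_t\le3/2$. The AM–GM inequality gives $q^t\ge\sqrt{\eta w^t/K}$. During the update, the gap $C-V_a$ therefore shrinks by a fraction at most $v_t\sqrt{w^t}/h\le1/2$. Since $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$,
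$$(1-\gamma)\Delta\Pi\le q^tv_t\big(1+6v_t\sqrt{w^t}/h\big)\le u_t(x_t)+\beta v_t+9v_t\sqrt{w^t}/h.$$
Now sum over rounds. We have $\Pi\ge C$, the initial value of $\Pi$ is $2h\sqrt K$, and $\gamma+\beta K+9\sqrt K/h=\eta$. Hence
$$(1-\eta)C\le\sum_{t\le s}u_t(x_t)+72K/\eta.$$
Together with (7), this proves the claim. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 2.** By definition,
$$\eta=\max\big\{\sqrt{A\ell/T},\ (A\ell/(mT))^{1/(n+1)}\big\}.$$
If $m\ge T^{1/4}$, then $\ln(mT)\le5A\le5\eta^2T$. Otherwise $\eta\ge(mT)^{-1/3}$ gives $\eta^2T\ge T^{1/6}$, while $\ln(mT)\le\frac54\ln T$. In both cases $\kappa=O_\rho(\eta)$. Thus $W=O_\rho(\eta T)$ and $M=\Omega_\rho(1/\eta)$, which proves the second claim.

It also follows that $\Phi=O_\rho(A\ell/\eta+\min\{\eta T,m\eta^nT\})$. One of the two terms in this minimum equals $A\ell/\eta=\operatorname{rate}(A\ell)$. ∎

**Proof of Lemma 3.** (a) The product in the dual update is at least $(1-\kappa)/(mT)$, so
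$$\lambda_{t+1}[i]-\lambda_t[i]\le\kappa\lambda_t[i](z_t[i]-\theta_t)+\kappa/(mT).$$
Sum over $t\le s$ and $i$, and use $\lambda_{s+1}\ge\lambda_1$.

(b) A dual variable can increase only outside pauses, so it stays in $[1/(mT),2\alpha]$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\kappa\sum_{t\in I}(z_t[i]-\theta_t)-\kappa^2T\le\ln(2\alpha mT)=\kappa^2T.$$

(c) Since $i\in S'_\sigma$,
$$\sum_{t<\sigma}z_t[i]>\rho(\sigma-1)-3\eta_\sigma(T-\sigma+1)-D-1.$$
Round $\sigma$ contributes at most 1 to the next sum, and $\eta_t$ is nonincreasing. Hence
$$\sum_{t\le\sigma}(\theta_t-z_t[i])\le3\sum_{t\le\sigma}\eta_t+3\eta_\sigma(T-\sigma)+D+2\le W_\sigma-D.$$
Applying (b) to prefixes shows that the same sum over any suffix of $[\sigma]$ is at most $W_\sigma$. The sum in (c) is a combination of these suffix sums with nonnegative coefficients $r_t-r_{t-1}$, where $r_0=0$. The coefficients add up to $r_\sigma$.

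(d) We may assume $\tau<T$, so that $B_{i,\tau+1}<1$ for some $i$. By (b),
$$\rho T-1<\rho\tau+3\sum_{t\le\tau}\eta_t+D.$$
Thus $\rho(T-\tau)\le W_\tau<\rho\epsilon T$, and $\tau>T_0$. In particular $r_\tau=1$, which forces $S_\tau=\emptyset$.

If there was no release, resource $i$ left the set in a round $t$ with $B_{i,t}\ge\theta_t(T-t+1)+D+1$. Since the target pace never increases, (b) then gives $B_{i,\tau+1}\ge1$, a contradiction. ∎

**Proof of Lemma 4.** Expanding the definition of $d_t$ gives
$$(1-\eta_t)f_t(x_t)=(1-\eta_t)^2f_t(\zeta_t)+\langle p_t,z_t-(1-\eta_t)c_t(\zeta_t)-\eta_t\mathbf 1\rangle-d_t,$$
which implies (2). Conditionally on the history at the start of epoch $k$, Definition 1 gives
$$\Pr\big[Z_k>HA(1+y)/\eta^{(k)}\big]\le e^{-y}.$$
Integration bounds the conditional mean by $2HA/\eta^{(k)}\le a_k$. Taking $y=\ell+k-1$ and summing over $k$ bounds the failure probability by $\delta/(e-1)$. ∎

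### A.3 Proofs for Section 6

**Proof of Theorem 3.** By (1), there is a mixture $\xi$ with $\bar c(\xi)\le\rho\mathbf 1$ whose value $v=\bar f(\xi)$ satisfies $\mathrm{OPT}^{\mathrm{DP}}\le Tv+\alpha+1$. It suffices to bound $Tv-\mathrm{REW}$.

*Step 1: two comparisons.* Define
$$e_t=(1-2\eta_t)(v-f_t(\xi))+\langle p_t,c_t(\xi)-\bar c(\xi)\rangle,$$
with $e_t=0$ in pauses and after $\tau$. Given the past, $e_t$ ranges over an interval of length at most $H$, and it would have mean zero under $\mathcal P$. Its conditional mean is thus at most $H\|\mathcal P_t-\mathcal P\|_{\mathrm{TV}}$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, all partial sums of $e_t$ are at most $H\mathcal E_{\mathrm{NS}}+H\sqrt{T\ln(1/\delta)}$.

We work on this event, and on the events of Lemma 4 for the constant comparators $\xi$ and $\xi_\varnothing$. For these two comparators, (2) yields respectively
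$$f_t(x_t)\ge(1-2\eta_t)v+\langle p_t,z_t-\theta_t\mathbf 1\rangle-d_t-e_t,$$
$$f_t(x_t)\ge\rho\|\mu_t\|_1+\langle p_t,z_t-\theta_t\mathbf 1\rangle-d_t.$$
Both also hold in pauses, since there $\theta_t\|p_t\|_1\ge1+\rho\|\mu_t\|_1$.

Let $k^*$ be the epoch of round $\tau$, and define
$$\Lambda=\sum_{k\le k^*+1}a_k,\qquad F_0=1+\Lambda+H\mathcal E_{\mathrm{NS}}+H\sqrt{T\ln(1/\delta)},$$
$$P_s=\sum_{t\le s}\|\mu_t\|_1,\qquad X_s=\sum_{t\le s}\langle\mu_t,\theta_t\mathbf 1-z_t\rangle.$$
Summing and applying Lemma 3(a), we get for all $s\le\tau$
$$\mathrm{REW}_s\ge\max\Big\{v\sum_{t\le s}(1-2\eta_t),\ \rho P_s\Big\}-X_s-F_0.\tag{8}$$

*Step 2: the cost of reserve prices.* Put
$$Y=\sum_{t\le\tau}\eta_t,\qquad W'=\min\{W,\ 3\alpha Y+2D+2\},\qquad \nu=\frac{\ln M}{\epsilon T}.$$
For $2\le t\le T_0$ we have $r_t-r_{t-1}\le\nu r_t$. Moreover, $r_\sigma>r_1$ implies $\sigma>L\ge\rho T$, and hence $W_\sigma\le W'$. So for $\sigma\le T_0$,
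$$r_\sigma W_\sigma\le r_1W+\nu W'\sum_{t\le\sigma}r_t.$$
For each $i\in S_1$, apply Lemma 3(c) at the last round $\sigma\le s$ with $i\in S_\sigma$, which is at most $T_0$. Since $|S_1|r_1\le\min\{1,mr_1\}$, we obtain
$$X_s\le\Phi+\nu W'P_s.$$

Note that $\nu W'\le\rho\ln M/(2M)\le\rho/2$. With $F=F_0+\Phi$, the second bound in (8) therefore gives $P_s\le2\alpha(\mathrm{REW}_s+F)$. The first bound then gives
$$v\sum_{t\le s}(1-2\eta_t)\le(1+2\alpha\nu W')(\mathrm{REW}_s+F).\tag{9}$$
In particular, $sv\le4(\mathrm{REW}_s+F)$.

*Step 3: the size of the deficit.* Let $t_k$ be the last round of epoch $k$. Using the last inequality, the geometric decay of $\eta^{(k)}$, and $\eta^{(k)}U_k\le a_{k+1}+1\le2a_{k+1}$, we get
$$vY\le\sum_k\eta^{(k)}vt_k\le4\sum_k\eta^{(k)}\Big(F+\sum_{j\le k}U_j\Big)\le8\eta F+16\Lambda.$$
Consequently $vW'=O_\rho(\eta F+\Lambda+D)$.

*Step 4: conclusion.* We may assume $\mathrm{REW}\le Tv$. By Lemma 3(d), $T-\tau\le\alpha W_\tau\le\alpha W'$. Taking $s=\tau$ in (9) and using $2\alpha\nu W'\le1$ gives
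$$Tv-\mathrm{REW}\le\alpha vW'+2vY+2F+2\alpha\nu T\,vW'.$$
Here $\nu T=\ln M/\epsilon$, $M\le T$, and $\eta\ln M\le\eta M\le1$. The right side is therefore $O_\rho(F+(\Lambda+D)\log T)$.

It remains to bound $\Lambda$. Since $2\le a_{k+1}/a_k\le3$, we have $\Lambda\le6a_{k^*}$. If $k^*=0$, then $a_0\le H\sqrt{A\ell T}$. Otherwise epoch $k^*-1$ was completed, so
$$2^{k^*}\le a_{k^*}\le2\eta^{(k^*)}T\le T.$$
This gives $k^*\le\log_2T$ and $a_{k^*}^2\le2THA(\ell+k^*)$. Thus $\Lambda$, $D$ and $\Phi$ are all $O_\rho(\sqrt{AT\log(T/\delta)})$, which proves the theorem. ∎

### A.4 Proofs for Section 7

We begin with a standard fact about a hidden arm.

**Lemma 5.** *Let $K_0\ge4n$, $0<g\le1/4$ and $0<\Delta\le1$. For $N$ rounds, $K_0$ arms have independent Bernoulli rewards of mean $g$, except that a uniformly random arm $a^*$ has mean $g(1+\Delta)$. All other feedback is deterministic. If $Ng\Delta^2\le\rho^2A_{K_0}/32$, every algorithm plays $a^*$ at most $\rho N/2$ times in expectation.*

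**Proof.** Let $\phi_a$ be the fraction of the $N$ rounds in which $a$ is played. Let $\mathbb E_a$ refer to the case $a^*=a$, and $\mathbb E_0$ to the case where all means are $g$. We show that
$$\mathbb E_a\phi_a\le\mathbb E_0\phi_a+\frac\rho4\sqrt{K_0\,\mathbb E_0\phi_a}.\tag{10}$$

Under bandit feedback, the KL divergence of the null law from the planted law is at most $2g\Delta^2N\,\mathbb E_0\phi_a$. Pinsker's inequality gives (10).

Under full feedback, the likelihood ratio has variance under $\mathbb E_0$ equal to
$$\Big(1+\frac{g\Delta^2}{1-g}\Big)^N-1\le K_0^{\rho^2/16}-1\le\frac{\rho^2K_0}{16}.$$
Cauchy–Schwarz and $\phi_a^2\le\phi_a$ give (10).

Averaging (10) over $a$ and using $\sum_a\phi_a\le1$ gives the bound $1/K_0+\rho/4\le\rho/2$. ∎

**Proof of Theorem 4.** *Step 1: parameters.* For a large constant $C=C(\rho)$, set
$$b=\lfloor m^{1/(n-1)}\rfloor,\qquad N=\lfloor T/n\rfloor-1,\qquad K_0=K-1-(n-1)b^{n-1},$$
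$$\Delta=\frac{CA_K}{\operatorname{rate}(A_K)},\qquad q=8+\frac{8n}{b\Delta},\qquad G_i=\frac{\rho^2A_{K_0}}{32\Delta^2}\,q^{i-1},\qquad g_i=\frac{G_i}N.$$
Then $N\le B-1$, $K_0\ge4K/5\ge4n$, and $A_{K_0}\ge A_K/2$. Since $b^{n-1}\ge m/2^{n-1}$,
$$G_n\le(32n)^{n-1}A_K\max\Big\{\frac1{\Delta^2},\frac1{m\Delta^{n+1}}\Big\}\le\frac{(32n)^{n-1}T}{C^2}.$$
Choosing first $C$ and then $C_\rho$ large ensures $g_n\le1$ and $24n/N\le\Delta\le1$. In particular, $g_1\le1/8$.

*Step 2: the instances.* Label $b^{n-1}$ resources by the strings in $[b]^{n-1}$, and leave the others unused. Draw a uniform string $\omega$. Let $I_i$ be the set of strings that agree with $\omega$ in their first $i-1$ letters. There are $n$ phases of $N$ rounds, and any remaining rounds have zero inputs.

There are $K_0$ *learning arms*. In phase 1 they have the rewards of Lemma 5 with $g=g_1$, independently of $\omega$, and they consume one unit of each resource in $I_1$. Afterwards they are void.

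The other non-void arms are the pairs $(j,v)$ with $2\le j\le n$ and $v\in[b]^{n-1}$. In phase $i$, arm $(j,v)$ behaves as follows.

| Case | Reward | Consumes one unit of |
|---|---|---|
| $i<j$ | $(1-1/b)g_i$ | each resource in $I_i$ whose $i$-th letter is not $v_i$ |
| $i=j$ | $g_i$ | each resource in $I_i$ |
| $i>j$ | $0$ | nothing |

*Instance $J$* follows this description through phase $J$ and has zero inputs afterwards.

In instance 1, arm $a^*$ has expected total reward $(1+\Delta)G_1$. In instance $J\ge2$, arm $(J,\omega)$ consumes $I_i\setminus I_{i+1}$ in each phase $i<J$, and $I_J$ in phase $J$. These sets are disjoint and $N\le B-1$, so this arm is never stopped. It earns $G_J+(1-1/b)\sum_{i<J}G_i$.

*Step 3: the budget constraint.* Run the algorithm on instance $n$, crediting it with the reward of every round it plays. Let $y_i$ be its expected consumption of resource $\omega$ in phase $i$.

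For $i<n$, the inputs through phase $i$ do not depend on $\omega_i$, so neither do the actions. Given the history, an arm $(j,v)$ with $j>i$ therefore consumes resource $\omega$ with probability $1-1/b$. It follows that the expected reward in each phase $i\ge2$ is $g_iy_i$. By Lemma 5, the expected reward in phase 1 is at most $g_1y_1+\rho\Delta G_1/2$.

Write the expected reward in phase $i$ as $\rho G_i(1+h_i)$. Since $\sum_iy_i\le B+1$ and $T\le nN+2n$,
$$\sum_{i=1}^nh_i\le\frac{T+\alpha}{N}-n+\frac\Delta2\le\frac{3n}N+\frac\Delta2\le\frac{5\Delta}8.\tag{11}$$

*Step 4: the regret constraints.* Let $R$ be the algorithm's worst-case expected $\alpha$-regret, and put $Q_J=\sum_{i\le J}G_ih_i$. Instances $J$ and $n$ agree through phase $J$. The baselines from Step 2 give $Q_1\ge\Delta G_1-R$ and, for $J\ge2$,
$$Q_J\ge-\frac1b\sum_{i<J}G_i-R\ge-\frac{G_J}{b(q-1)}-R\ge-\frac{\Delta G_J}{8n}-R.$$
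Let $w_J=1/G_J-1/G_{J+1}$ for $J<n$, and $w_n=1/G_n$. These weights are positive and sum to $1/G_1$. They satisfy $w_JG_J\le1$ and $w_1G_1\ge7/8$. Summation by parts gives
$$\sum_ih_i=\sum_Jw_JQ_J\ge\frac{7\Delta}8-\frac\Delta8-\frac R{G_1}.$$
Comparing with (11), we conclude that
$$R\ge\frac{\Delta G_1}8=\frac{\rho^2A_{K_0}}{256\Delta}=\Omega_\rho(\operatorname{rate}(A_K)).\qquad∎$$

**Proof of Proposition 1.** Use only phase 1, with $K_0=K-1$ learning arms that each consume one unit of every resource. Keep $N$ as above, and set
$$\Delta=8\mathcal E/N,\qquad G=\frac{\rho^2A_{K_0}}{32\Delta^2},\qquad g=G/N.$$
The assumptions imply $N\ge T/(2n)$, $\Delta\le1$ and $g\le1/4$. Put $g'=g(1+\Delta)\le1/2$, and let $y$ be the expected number of non-void plays in this phase. The budget cannot run out, since $N\le B-1$.

Compare the primal player with the mixture that plays $a^*$ with probability $\rho$ and $\varnothing$ otherwise. Compare the dual player with the vector $(\alpha,0,\dots,0)$. Adding the two regret bounds gives
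$$g'y\ge\mathbb E\,\mathrm{REW}\ge\rho g'N+\alpha(y-\rho N)-\mathcal E.$$
Since $g'\le\alpha/2$, this implies $\alpha y\le N+2\mathcal E$. By Lemma 5,
$$\alpha\,\mathbb E\,\mathrm{REW}\le\alpha gy+\Delta G/2\le G(1+3\Delta/4).$$
Arm $a^*$ earns $G(1+\Delta)$ in expectation. The expected $\alpha$-regret is therefore at least $\Delta G/4=\Omega_\rho(A_KT/\mathcal E)$. ∎
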